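\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\pred}{\texttt{pred}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}

\title{A Counting Proof for Online Bounded Allocation with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kevi and Nguyen combined water-filling with predictions for the Online Bounded Allocation problem and bounded the consistency and robustness of their algorithm by the primal-dual method. This paper gives a short, self-contained proof of their theorem by counting the revenue collected on each water level. The count needs no potential function and no case analysis, and it gives a stronger bound: the $(1-\eta)$-consistent algorithm is at least $\bigl(1-\frac{e^{-\eta}}{2-\eta}\bigr)$-robust, with a refinement for every bound on the number of interested buyers. We also settle two rounding issues in the original statement and condense the proof of the companion theorem on Ad-Auctions.
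\end{abstract}

\section{Introduction}

In online matching, items arrive one at a time and must be assigned before the rest of the input is seen. The best competitive ratio is $1-1/e$, both for bipartite matching \cite{KVV} and for Ad-Auctions with small bids \cite{MSVV}. If each item has a single price and at most $d$ interested buyers, the water-filling algorithm of Buchbinder, Jain and Naor \cite{BJN} achieves the larger ratio $1-(1-1/d)^d$.

Algorithms with predictions \cite{LV,BMS} try to beat such ratios when their advice is good while keeping a guarantee when it is bad. Kevi and Nguyen \cite{KN} designed an algorithm of this kind on top of water-filling. In this paper, we derive its guarantee from one elementary inequality per water level.

\subsection{Model and Problems}

\paragraph{Online Bounded Allocation.} Each buyer $i\in\{1,\dots,n\}$ has a budget $B_i>0$. Item $j$ arrives with a price $b_j$, a set $S_j$ of interested buyers and a predicted buyer $\pred(j)$, where $\pred(j)=0$ stands for nobody. We have $|S_j|\le d$ for a given integer $d\ge2$. Fractions of the item are sold irrevocably to buyers in $S_j$, within their budgets. The goal is to maximize the revenue.

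\paragraph{Online Ad-Auctions.} Here the price depends on the buyer: buyer $i$ bids $b_{ij}\ge0$ for item $j$.

\paragraph{Learning augmented algorithms.} For a fixed instance, let $\cA$, $\cP$ and $\cO$ be the revenues of the algorithm, the prediction and an optimal fractional allocation. We set $\cP=0$ if the prediction is infeasible. An algorithm is \emph{$c$-consistent} if $\cA\ge c\,\cP$ on all instances, and \emph{$r$-robust} if $\cA\ge r\,\cO$ on all instances. A parameter $\eta\in[0,1]$ measures its distrust of the prediction.

\subsection{Approach and Contributions}

Throughout the paper, we write
\[
q=1-\frac1d,\qquad C(d)=1-q^d,\qquad k=\lfloor\eta d\rfloor,\qquad \delta=\eta-\frac kd .
\]
The main theorem of Kevi and Nguyen \cite[Theorem 1]{KN} states that their algorithm for Online Bounded Allocation is $(1-\eta)$-consistent and $r(\eta)$-robust, where
\[
r(\theta)=\Bigl(\frac1{C(d)}+(1-\eta)\bigl(1-f_d(\theta)\bigr)\Bigr)^{-1}.
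\]
The function $f_d$ starts at $f_d(0)=0$ and rises linearly by $q^{d-\ell}/(d\,C(d))$ on each interval $[\frac{\ell-1}d,\frac\ell d]$. Hence
\begin{equation}\label{eq:f}
1-f_d(\ell/d)=\frac{1-q^{d-\ell}}{C(d)}\qquad(0\le\ell\le d).
\end{equation}
Their proof builds a dual solution from $f_d$ and bounds its growth for unsold items, for the prediction stage and for the water-filling stages. The last bound is a separate lemma with two cases.

In Section~\ref{sec:alloc}, we follow the gap between $\cO$ and the revenue collected below a given water height. Each full level below height $\eta$ closes at least a $1/d$ fraction of this gap. Above height $\eta$, we use only that the algorithm never discards anything it could sell. These two facts give the robustness
\begin{equation}\label{eq:rho}
\rho=1-\frac{g}{2-\eta},\qquad\text{where } g=q^k(1-\delta)\le e^{-\eta}.
\end{equation}
The function $f_d$ plays no part in the argument. It appears only afterwards, when we check that $\rho$ implies the earlier bound. For large $d$, the guarantee rises from $0.387$ to $0.5$ at $\eta=0$, and from $0.528$ to $0.595$ at $\eta=1/2$. At $\eta=1$, the same count proves the ratio $C(d)$ of \cite{BJN}. No outside result is used.

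When $\eta d$ is not an integer, two points in the original statement need care.
\begin{enumerate}
\item The consistency proof in \cite{KN} uses that the first stage of the algorithm never takes a buyer beyond an $\eta$ fraction of its budget. We write this rule into the algorithm. Without it, the consistency claim is false (Example~\ref{ex:cap}). Our robustness proof holds with or without it.
\item The proof in \cite{KN} evaluates $f_d(\eta)$ as $f_d(k/d)$, which turns the bound into $r(k/d)$. We prove this bound for all $\eta$. We also prove the larger, unrounded bound $r(\eta)$ for all $\eta$ outside the interval $(1-1/d,1)$. An exception is unavoidable: for every $d$, the unrounded bound is false when $\eta$ is just below $1$ (Examples~\ref{ex:two} and~\ref{ex:all}).
\end{enumerate}

Section~\ref{sec:ad} treats the Ad-Auctions theorem \cite[Theorem 2]{KN}. The simplification there is more modest: a change of variable removes an induction from the standard computation.

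\subsection{Related work}

Several ingredients of our proof are classical. Counting revenue by slabs of the budgets goes back to Kalyanasundaram and Pruhs \cite{KP} and Mehta et al.\ \cite{MSVV}. A geometrically shrinking gap is familiar from the analyses of greedy submodular maximization \cite{NWF} and of \textsc{ranking} \cite{BM}. The degree bound enters through an observation from \cite{BJN} and \cite[Theorem 13.1]{BN}, also used in \cite{KN}: a buyer who never completes a level takes at least a $1/d$ share of its items on that level. Our consistency proof rearranges that of \cite{KN}. What we add is the single inequality of Lemma~\ref{lem:level}, which replaces the dual analysis, and the observation that the two later stages of the algorithm need no analysis beyond maximality. Feige \cite{Feige} gave a different duality-free analysis of water-filling, without degree bounds or predictions.

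Ad-Auctions with advice were studied by Mahdian, Nazerzadeh and Saberi \cite{MNS}, Nguyen and D\"urr \cite{ND}, and Spaeh and Ene \cite{SE}. Choo, Jin and Shin \cite{CJS} and Lindermayr, Megow and Paul \cite{LMP} obtained improved trade-offs for fractional matching and Ad-Auctions by dual fitting. Their results concern other algorithms and do not give the dependence on $d$. The limit of our bound~\eqref{eq:rho} appears, in the form $1-e^{\gamma-1}/(1+\gamma)$, in the work of Borst and Springer \cite[Lemma 4.2]{BS} on fair matching. They prove it by a primal-dual argument for an algorithm that water-fills \emph{above} a threshold $\gamma$.

\section{Online Bounded Allocation with Predictions}\label{sec:alloc}

\paragraph{Formulation.} Items are sold continuously. The \emph{load} of a buyer is the fraction of its budget spent so far. The buyer is on \emph{level} $\ell$ while its load lies in $[\frac\ell d,\frac{\ell+1}d)$, and it is \emph{exhausted} at load $1$. The \emph{height} of a payment is the load of the payer at the moment of paying.

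\paragraph{Algorithm.} The algorithm of \cite{KN} handles each item $j$ in three stages and stops as soon as the item is sold completely.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{description}
\item[Stage 1.] While $S_j$ contains buyers of load less than $\eta$, sell $j$ at equal rates to those among them on the lowest level.
\item[Stage 2.] If $\pred(j)\in S_j$, sell $j$ to $\pred(j)$ until this stage has sold a $1-\eta$ fraction of the item or the buyer is exhausted.
\item[Stage 3.] While $S_j$ contains buyers who are not exhausted, sell $j$ at equal rates to those among them on the lowest level.
\end{description}

\paragraph{Analysis.} We begin with consistency.

\begin{lemma}\label{lem:cons}
Algorithm 1 is $(1-\eta)$-consistent.
\end{lemma}

\begin{proof}
We may assume that the prediction is feasible. Let $P_i\le B_i$ be the total price of the items predicted for buyer $i$. Credit each Stage~1 payment for an item $j$ to $\pred(j)$, and every other payment to its payer. If $i$ ends up exhausted, it pays at least $(1-\eta)B_i$ outside Stage~1. Otherwise, Stages~1 and~2 together sell at least a $1-\eta$ fraction of every item predicted for $i$. Either way, $i$ is credited at least $(1-\eta)P_i$. Summing over $i$ proves the lemma.
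\end{proof}

We turn to robustness. Let $u_i$ be the final load of buyer $i$. For $0\le t\le1$, the revenue collected at heights below $t$ is
\[
W(t)=\sum_i B_i\min\{u_i,t\}.
\]
In particular, $W(0)=0$ and $W(1)=\cA$. Let $V_t=\{i:u_i\ge t\}$ be the set of buyers who reach height $t$, and let $U_t=\{j:S_j\not\subseteq V_t\}$ be the set of items that interest some other buyer. Such a buyer is never exhausted, so \emph{every item of $U_t$ is sold completely}. Write $B(V_t)$ for the total budget of $V_t$ and $b(U_t)$ for the total price of $U_t$. In any allocation, buyers outside $V_t$ can buy only items of $U_t$. Therefore
\begin{equation}\label{eq:cover}
\cO\le B(V_t)+b(U_t).
\end{equation}

\begin{lemma}\label{lem:level}
Let $a=\ell/d$ for an integer $\ell\ge0$, and let $t=a+h\le\eta$ with $0<h\le1/d$. Then
\[
W(t)-W(a)\ge h\,\bigl(\cO-W(a)\bigr).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the amount paid for items of $U_t$ at heights at least $a$. These items are sold completely, so $b(U_t)\le W(a)+Z$.

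Take $j\in U_t$ and a buyer $i\in S_j\setminus V_t$. The load of $i$ always stays below $t$. Hence all of $j$ is sold in Stage~1, and the level of $i$ never exceeds $\ell$. Whenever someone pays for $j$ at height at least $a$, the lowest level is at least $\ell$. At such a moment, $i$ is therefore on level $\ell$ and is one of the at most $d$ buyers who share $j$ equally.

Summing over $j\in U_t$, the buyers outside $V_t$ pay at least $Z/d\ge hZ$ at heights in $[a,t)$. The buyers in $V_t$ pay exactly $hB(V_t)$ at these heights. With \eqref{eq:cover}, we get
\[
W(t)-W(a)\ge h\bigl(B(V_t)+Z\bigr)\ge h\bigl(\cO-W(a)\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rob}
Algorithm 1 is $\rho$-robust.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:level} says that $\cO-W(a+h)\le(1-h)(\cO-W(a))$. Start at $a=0$ and apply it $k$ times with $h=1/d$, then once with $h=\delta$ if $\delta>0$. This gives
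\[
\cO-W(\eta)\le g\,\cO .
\]
The items of $U_1$ are sold completely, so \eqref{eq:cover} gives $B(V_1)\ge\cO-\cA$. Each buyer in $V_1$ spends a $1-\eta$ fraction of its budget above height $\eta$, and so
\[
\cA-W(\eta)\ge(1-\eta)(\cO-\cA).
\]
Subtracting the second display from the first yields $(2-\eta)(\cO-\cA)\le g\,\cO$, that is, $\cA\ge\rho\,\cO$.
\end{proof}

The analysis of the algorithm is now complete. It remains to compare the formulas.

\begin{theorem}\label{thm:main}
For all $d\ge2$ and $\eta\in[0,1]$, Algorithm 1 is $(1-\eta)$-consistent and $\rho$-robust, and $\rho\ge r(\lfloor\eta d\rfloor/d)$. Moreover, $\rho\ge r(\eta)$ unless $1-1/d<\eta<1$. As $d\to\infty$,
\[
\rho\ \longrightarrow\ 1-\frac{e^{-\eta}}{2-\eta}\ \ge\ \frac{e-1}{e}\cdot\frac1{1+(1-\eta)(1-e^{\eta-1})}.
\]
\end{theorem}

\begin{proof}
The guarantees are Lemmas~\ref{lem:cons} and~\ref{lem:rob}. Bernoulli's inequality gives $q^{d-k}\ge k/d$ and $q^{-k}(2-\eta)\ge(1+k/d)(2-\eta)\ge2-\delta$. After multiplication by $q^k$, these become
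\begin{equation}\label{eq:bern}
g-q^d\le(1-\eta)\,q^k\qquad\text{and}\qquad 2-\eta-g\ge q^k .
\end{equation}
By \eqref{eq:bern} and \eqref{eq:f},
\[
\frac1\rho-\frac1{C(d)}
=\frac{g-q^d-(1-\eta)q^d}{C(d)\,(2-\eta-g)}
\le\frac{(1-\eta)(q^k-q^d)}{C(d)\,q^k}
=(1-\eta)\bigl(1-f_d(k/d)\bigr).
\]
Thus $\rho\ge r(k/d)$, and letting $d\to\infty$ gives the last claim. If $\eta d$ is an integer, then $r(k/d)=r(\eta)$. For the other $\eta<1-1/d$, the inequality $\rho\ge r(\eta)$ is a similar computation, given as Lemma~\ref{lem:unrounded} in the appendix.
\end{proof}

\section{Ad-Auctions with Predictions}\label{sec:ad}

\paragraph{Formulation.} An allocation $x$ sells a fraction $x_{ij}$ of item $j$ to buyer $i$ and has revenue $\sum_{i,j}b_{ij}x_{ij}$. A dummy buyer $0$, with budget $1$ and all bids $0$, receives what is not sold. Let $\eta>0$, and put
\[
R=\max_{i,j}\frac{b_{ij}}{B_i},\qquad K=(1+R)^{\eta/R}.
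\]

\paragraph{Algorithm.} We state the algorithm of \cite{KN} with its dual variables $y_i$ replaced by the weights $w_i=1+(K-1)y_i$. The allocation is unchanged, and the update becomes a multiplication.

\medskip
\noindent\textbf{Algorithm 2.} Start with $w_i=1$ for all $i$. For each item $j$:
\begin{enumerate}
\item Let $i^*=\pred(j)$ if the predictions up to and including $j$ respect all budgets. Otherwise let $i^*=0$.
\item \emph{Select} a buyer $i$ maximizing $b_{ij}(K-w_i)$, taking $i=0$ if the maximum is $0$.
\item If $b_{ij}<b_{i^*j}$, set $x_{ij}=\eta$ and $x_{i^*j}=1-\eta$. Otherwise set $x_{ij}=1$.
\item Multiply $w_i$ by $1+b_{ij}/B_i$.
\end{enumerate}

The two proofs below condense the computation of \cite{BJN,KN}.

\begin{lemma}\label{lem:feas}
Algorithm 2 charges each buyer $i$ at most $(1+R)B_i$.
\end{lemma}

\begin{proof}
Let $G_i$ be the sum of the bids of $i\ne0$ on the items for which it has been selected so far. Since $1+\beta\ge(1+R)^{\beta/R}$ for $0\le\beta\le R$, we always have $w_i\ge K^{G_i/(\eta B_i)}$. The buyer is selected only when $w_i<K$, hence only when $G_i<\eta B_i$. So it pays at most $(\eta+R)B_i$ as the selected buyer. By Step~1, it pays at most $(1-\eta)B_i$ as the buyer $i^*$.
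\end{proof}

As in \cite{KN}, consistency refers to the revenue $\cA$ of $x$, while robustness includes the loss from scaling $x$ to the feasible allocation $x/(1+R)$.

\begin{theorem}
Algorithm 2 is $(1-\eta)$-consistent and $\frac{1-1/K}{1+R}$-robust. As $R\to0$, the robustness converges to $1-e^{-\eta}$.
\end{theorem}

\begin{proof}
An item $j$ with selected buyer $i$ earns at least $\max\{b_{ij},(1-\eta)b_{i^*j}\}$, which gives consistency. Let $\bar w$ denote the final weights, and let $\Delta w_i$ be the increase of $w_i$ caused by $j$. Weights never decrease, so every buyer $p$, including the dummy, satisfies
\[
b_{pj}(K-\bar w_p)\le b_{ij}(K-w_i)=Kb_{ij}-B_i\,\Delta w_i .
\]
Average this over $p$ according to an optimal allocation, in which $p$ pays $O_p\le B_p$ in total, and sum over $j$:
\[
\sum_pO_p(K-\bar w_p)\le K\cA-\sum_pB_p(\bar w_p-1)\le K\cA-\sum_pO_p(\bar w_p-1).
\]
Hence $(K-1)\cO\le K\cA$, and Lemma~\ref{lem:feas} gives the robustness. Finally, $K\to e^\eta$ as $R\to0$.
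\end{proof}

\section{Conclusion}

The robustness of Algorithm 1 follows from one count on each level below $\eta$ and from maximality above $\eta$. The bound $\rho$ therefore survives if Stages~2 and~3 are replaced by any rule that sells as much of the item as the budgets allow. We have not determined how much more these two stages can contribute, so the exact robustness for $0<\eta<1$ is left open.

\appendix

\section{Rounding in the Online Bounded Allocation theorem}

This appendix concerns only the case in which $\eta d$ is not an integer. Put
\[
s=1-\eta,\qquad k'=d-k-1,\qquad \delta'=\frac1d-\delta,\qquad z=C(d)\bigl(1-f_d(\eta)\bigr).
\]
Then $s=k'/d+\delta'$ and $r(\eta)=C(d)/(1+sz)$. Linear interpolation in \eqref{eq:f} gives $1-z=q^{k'}(1-\delta')$.

\begin{lemma}\label{lem:unrounded}
If $\eta<1-1/d$, then $\rho\ge r(\eta)$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\delta\delta'$ and $\lambda=1-\rho=g/(1+s)$. By \eqref{eq:bern}, we have $1+s\ge g+q^k\ge2g$, so $\lambda\le1/2$. Since $k'\ge1$, both $s$ and $z$ are at least $1/d$, so $sz\ge\varepsilon$. Also $1-z\ge(1-k'/d)(1-\delta')\ge1-s+\varepsilon$, so $s-z\ge\varepsilon$. Using $q^{d-1}\le1/2$, we obtain
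\[
q^d+\frac\varepsilon2\ \ge\ q^{d-1}(1-\delta)(1-\delta')\ =\ g(1-z)\ =\ \lambda(1+s-z-sz)\ \ge\ \lambda-\frac{sz-\varepsilon}2 .
\]
Thus $\lambda\le q^d+sz/2$, and $\rho(1+sz)\ge1-\lambda+sz/2\ge C(d)$.
\end{proof}

The first example shows that consistency needs the rule that a buyer leaves Stage~1 at load $\eta$.

\begin{example}\label{ex:cap}
Suppose that Stage~1 served all lowest-level buyers of $S_j$ for as long as one buyer of $S_j$ had load below $\eta$. Take $d=2$, $\eta=1/10$, $B_1=1$ and $B_2=10$. An item of price $1$ interests both buyers and is predicted for buyer $2$. It would be split equally. A second item of price $1$ interests only buyer $1$ and is predicted for that buyer. Then $\cA=3/2<9/5=(1-\eta)\cP$.
\end{example}

For $1-1/d<\eta<1$, we have $z=s$, so the unrounded bound is $r(\eta)=C(d)/(1+s^2)$. The next example refutes it under either reading of Stage~1.

\begin{example}\label{ex:two}
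Take $d=2$, $\eta=19/20$ and four buyers of budget $1$. Four items arrive, with sets $\{1,3\}$, $\{2,4\}$, $\{1,2\}$, $\{1\}$ and prices $1$, $1$, $18/19$, $1$. The third is predicted for buyer $1$ and the others for nobody. The first two items are split equally. Stage~1 of the third brings buyers $1$ and $2$ to load $\eta$ and leaves exactly a $1-\eta$ fraction, which goes to buyer $1$. The last item exhausts buyer $1$, so $\cA=59/20$. Selling the items to buyers $3,4,2,1$, respectively, gives $\cO=75/19$. Hence
\[
\frac{\cA}{\cO}=\frac{1121}{1500}<0.748<\frac{300}{401}=r(\eta).
\]
\end{example}

For Algorithm 1, the unrounded bound fails near $\eta=1$ for every $d$.

\begin{example}\label{ex:all}
Take $N=3d^d$ buyers of budget $1$, all initially active. Let $0<s<1/N$, and let every prediction be $0$. In each of $d-1$ rounds, partition the active buyers into groups of size $d$, offer each group an item of price $1$, and deactivate one member of each group. These rounds earn $N(1-q^{d-1})$ and leave $Nq^{d-1}\ge3d$ active buyers, each of load $q$.

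Fix an active buyer $i$. For each of $2d$ other active buyers $i'$, offer an item of price $1/(2d)$ to $\{i,i'\}$. Since $\eta-q\ge1/(2d)$, Stage~1 sells all of it, so the load of $i$ stays at most $\eta$. Finally, offer each active buyer other than $i$ a private item of price $1$.

We have $\cO=N$: each deactivated buyer can take the item of its last group, buyer $i$ the small items, and the others their private items. The algorithm earns at most $N(1-q^{d-1})+Nq^{d-1}/d-s=C(d)N-s$. Therefore $\cA/\cO\le C(d)-s/N<C(d)-s^2\le r(\eta)$.
\end{example}

\end{document}
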